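Claude

*Autonomous unpublished manuscript*

Technical Note

# On the Number of Cut Points That Must Be Evaluated When There Are Three Classes

**Abstract.** The boundary point theorem of Fayyad and Irani uses concavity to discard cut points of a continuous-valued attribute, but on some data it discards none. We ask how many of the $N-1$ cut points must be kept in the worst case when concavity is exploited to the full. For two classes the answer has order $N^{2/3}$, as in Jarník's theorem on convex curves. We prove that for three classes it is $N^{11/12}$, up to a factor of $\log^4 N$. The same bounds hold for the largest number of lattice points in convex position on a space curve of length $N$, and for the largest number of vertices of the convex hull of a polycube with $N$ cells.

**Keywords.** Decision trees, discretization, boundary points, impurity measures, lattice points, convex position

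## 1. Introduction

A decision tree learner usually handles a continuous-valued attribute by sorting the $N$ examples and choosing the cut of least impurity. Fayyad and Irani (1992) proved that, under class entropy, only cuts between examples of different classes need to be evaluated. They measured the benefit by the number of evaluations saved. They also observed that nothing is saved if the class changes at every step.

It is natural to ask whether this worst case reflects the data or only the rule. Their argument rests on concavity, and the rule is valid for other impurity measures as well (Elomaa & Rousu, 1999). We therefore consider every rule that reads the class labels and keeps an optimal cut for each concave measure. What speedup can the best such rule guarantee?

With two classes the question reduces to classical plane geometry. We settle the exponent for three classes, obtaining:

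- a rule that never keeps more than $O(N^{11/12}\log^4N)$ cuts,
- data on which every rule must keep $\Omega(N^{11/12})$ cuts, and
- as a consequence, a three-dimensional counterpart of Jarník's theorem.

Section 2 states the problem and Section 3 discusses what earlier methods give. Section 4 proves the upper bound, which is the main result. Section 5 constructs data that attain it.

## 2. Cut point selection under a concave impurity measure

Let there be $k$ classes, and let $P_t\in\mathbb Z^k$ be the vector of class counts of the first $t$ sorted examples. An *impurity measure* is a concave function $f$ of the class proportions. For a count vector $x$ put $G(x)=|x|_1f(x/|x|_1)$, which is concave and homogeneous. The score of cut $t$, for $1\le t\le N-1$, is

$$F(t)=G(P_t)+G(P_N-P_t).$$

When $f$ is entropy, $F(t)/N$ is the criterion of Fayyad and Irani.

**Definition 1:** A set of cuts is *sufficient* if it contains a minimizer of $F$ for every impurity measure. $V_k(N)$ is the least $V$ such that every sequence of $N$ examples from $k$ classes has a sufficient set of at most $V$ cuts.

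**Definition 2:** A finite set is in *convex position* if each of its points is a vertex of its convex hull. A *tour* of the set is a polygonal path through its points. $W_k(N)$ is the largest size of a subset of $\mathbb Z^k$ that is in convex position and has a tour of Euclidean length at most $N$.

The score is a concave function of $P_t$, so the hull vertices of $\{P_1,\ldots,P_{N-1}\}$ form a sufficient set. Consecutive $P_t$ are at distance one. Hence

$$V_k(N)\le W_k(N). \tag{1}$$

If attribute values repeat, the same argument applies to the cuts that remain available. Throughout, $k$ is fixed and implied constants may depend on it.

## 3. Discussion of the worst case

The reduction to hull vertices is known. Fukuda et al. (1996) use it for entropy splits. Pishchagina et al. (2023) use it for change point detection, and show that independent, identically distributed continuous data leave polylogarithmically many vertices on average. Our concern is the worst case.

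Jarník (1926) showed that $W_2(N)$ has order $N^{2/3}$. In three dimensions, the volume bound of Andrews (1963) allows $N^{3/2}$ vertices, which is more than the number of cuts. In the other direction, the integer hull of a ball of radius $R$ has order $R^{3/2}$ vertices (Bárány & Larman, 1998). These have a tour of length $O(R^{7/4})$, so $W_3(N)=\Omega(N^{6/7})$. We know of no published sublinear upper bound for $k\ge3$.

Our starting point is to group the steps of a tour by their difference vectors, as in the cube lemma of Szemerédi (1969). For $X$ in convex position and $x\in X$, fix a unit vector $n(x)$ with

$$n(x)\cdot(y-x)<0\quad\text{for all } y\in X\setminus\{x\}. \tag{2}$$

For $v\ne0$ let $X_v=\{x\in X:x+v\in X\}$. A bar denotes orthogonal projection onto $v^\perp$.

**Lemma 1.** *Projection along $v$ maps $X_v$ injectively to a set in convex position.*

**Proof:** We have $n(x)\cdot v<0<n(x+v)\cdot v$. So some positive combination $\nu(x)$ of $n(x)$ and $n(x+v)$ is orthogonal to $v$. By (2), both normals have negative inner product with $y-x$ for every other $y\in X_v$. Thus $\nu(x)\cdot(\bar y-\bar x)<0$. □

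If $k=3$ and the steps have length about $r$, there are $O(r^3)$ vectors $v$. Each projected lattice has determinant at least $1/r$, and Jarník's argument then gives the exponent $12/13$. This is not the true exponent. We shall show that the rest of the tour prevents the sets $X_v$ from exploiting the high density of the projected lattices.

We need three elementary counts.

**Lemma 2.** *Let $r\ge1$.*

*(a) In a plane lattice of determinant $D$, a set of pairwise nonparallel vectors of length at most $s$, whose lines lie within an angle $\theta$, has size $O(1+\theta s^2/D)$.*

*(b) For a unit vector $n$, there are $O(r^2(1+s))$ vectors $v\in\mathbb Z^3$ with $|v|\le r$ and $|n\cdot v|\le s$.*

*(c) The sum of $1/|v\times w|$ over nonparallel $v,w\in\mathbb Z^3$ of length at most $r$ is $O(r^4)$.*

**Proof:** In (a), any two of the lines make an angle of at least $D/s^2$. For (b), center a unit cube at each vector and compare volumes.

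For (c), fix $v$. The same comparison shows that $O(rs^2)$ vectors $w$ have $|\bar w|\le s$ when $s\ge1$. Those with $|\bar w|\le1$ contribute $O(r)$, since $|v\times w|\ge1$. Summing over dyadic $s$, the others contribute $O(r^2/|v|)$. Now sum over $v$. □

## 4. About $N^{11/12}$ cut points always suffice

**Theorem 1.** $W_3(N)=O(N^{11/12}\log^4N)$.

**Proof:** Put $r=N^{1/12}$, and assume that $r$ is large. Let $X\subset\mathbb Z^3$ be in convex position, with a tour of length at most $N$. Cover the sphere by $O(1)$ caps of angular radius $1/100$. Omitting points does not lengthen a tour, so we may assume that all $n(x)$ lie in one cap. By (2), every unit vector $n$ in that cap satisfies

$$|n\cdot(y-x)|\le|y-x|/50\qquad(x,y\in X). \tag{3}$$

Group all but at most two of the points into disjoint *triples* of consecutive points of the tour. At most $r^{11}$ triples occupy more than length $r$ of the tour, and we discard them. We shall discard $O(r^{11}\log^4r)$ further triples and then count the survivors.

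For $a\le N$, we can cut the tour into $O(N/a)$ arcs of length at most $a$, called *$a$-windows*. Discarding $O(a/r)$ triples from each $a$-window costs $O(r^{11})$ triples in all.

**Step 1: Naming the points of a triple.** Each triple is a nondegenerate triangle, and there are $O(r^6)$ translation classes of them. Consider the cone generated by the three normals of a triple. If the translate of this triple by $u\neq0$ is also a triple, then by (2) every nonzero vector of the cone has negative inner product with $u$. So the cones within one class meet only at the origin, and at most two of them contain a nonzero vector perpendicular to the triangle. Discard these $O(r^6)$ triples.

For any other triple, the projections of the three normals onto the plane of the triangle lie in an open half-plane. One projection is therefore a nonnegative combination of the other two. Call the corresponding point $x+w$, and call the other points $x$ and $x+v$. We regard the triple as located at $x$. With $\nu(x)$ as in Lemma 1, we claim that

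$$\nu(x)\cdot w>0. \tag{4}$$

Indeed, on the plane of the triangle, $n(x+w)$ is a nonnegative combination of $\nu(x)$ and one of $n(x)$, $n(x+v)$. Evaluate it on $w$ in the first case and on $w-v$ in the second. Then (2) gives (4).

**Step 2: The chains.** Fix $v$. By Lemma 1, the points $\bar x$ of the triples with this $v$, ordered by the direction of $\nu(x)$, form a strictly convex chain in $v^\perp$. Its edge normals lie in the cap, so it turns through at most $1/50$ and has length $O(N)$. These chains stay fixed when we discard further triples.

Discard the two end triples of each chain. For any other triple, write $x-q$ and $x+q'$ for the points of $X_v$ that project to its neighbors, named so that $|\bar q|\le|\bar q'|$. Let $\alpha$ be the angle between $\bar q$ and $\bar q'$.

A chain has $O(r^8)$ edges longer than $r^4$ and $O(r^8)$ turning angles larger than $r^{-8}$. The projected lattice has determinant at least $1/r$, so by Lemma 2(a) the chain also has $O(r^8)$ edges shorter than $r^{7/2}$. There are $O(r^3)$ chains. After discarding $O(r^{11})$ triples we therefore have

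$$r^{7/2}\le|\bar q|\le|\bar q'|\le r^4,\qquad r^{-9}\le\alpha\le r^{-8}. \tag{5}$$

The lower bound on $\alpha$ holds because $|\det(v,q,q')|\ge1$.

Let $\ell$ be the power of two with $\ell\le|\bar q|<2\ell$. Since the chain is almost straight, all its other vertices are at distance at least $\ell$ from $\bar x$. In particular:

(*) Among triples with a given $\ell$, those in one window of length at most $\ell/2$ have distinct vectors $v$.

**Step 3: The chains are almost straight before projection.** Let $\beta$ be the angle between the lines of $\bar q$ and $\bar w$, and put $\delta=|\bar w|r^{-6}$. Discard the triple if $\alpha>\delta\beta$.

To count these triples, fix $v$ and $w$. The intervals of directions from $\bar q$ to $\bar q'$ have disjoint interiors. Each has length $\alpha$ and an endpoint at distance $\beta$ from the direction of $\bar w$. So $O(1/\delta)$ triples are discarded in each dyadic range of $\beta$, and by (5) only $O(1)$ have $\beta\le r^{-9}$. Since $1/\delta\le r^7/|v\times w|$, Lemma 2(c) bounds the total by $O(r^{11}\log r)$.

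For a surviving triple, $q,w,v$ are linearly independent. Write

$$q'=\lambda q+u,\qquad u=\mu w+\kappa v.$$

Projecting gives $|\mu|=|\bar q'|\sin\alpha/(|\bar w|\sin\beta)=O(r^{-2})$. Hence $\lambda|\bar q|=|\bar q'|\cos\alpha+O(1/r)$, so that $\lambda\ge1/2$ and $\lambda|\bar q|=O(r^4)$.

Both $n(x)$ and $n(x+v)$ have negative inner product with $q'$ and with $-q$, and therefore with $u$. We draw three conclusions.

- By (4), $\mu<0$.
- Since $n(x)$ is negative on $w$ and on $v$, we get $\kappa>0$.
- We have $u=\mu(w-v)+(\mu+\kappa)v$, and $n(x+v)$ is negative on $w-v$ and positive on $v$. So $\mu+\kappa<0$.

Thus $|\kappa|<|\mu|$, and

$$|q'-\lambda q|=O(1/r). \tag{6}$$

It follows that, for any vector $h$ and any $b\ge|h|$,

$$-h\cdot q\le b\ \text{ and }\ h\cdot q'\le b\quad\Longrightarrow\quad|h\cdot q|\le4b. \tag{7}$$

**Step 4: The vector $q$ is not too long.** Fix $\ell$, an $(\ell/2)$-window, and a point $y\in X$ in that window. By (2) and (7), every triple with this $\ell$ in the window has $|n(y)\cdot q|=O(\ell)$.

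If $|q|>4r^4$, the component of $q$ along $v$ has length at least $3r^4$, while $|\bar q|<2\ell$. Hence $|n(y)\cdot v|=O(\ell/r^3)$. By Lemma 2(b), (5) and (*), the window holds $O(\ell/r)$ such triples. Discarding them for all $\ell$ costs $O(r^{11}\log r)$. From now on $|q|\le4r^4$.

**Step 5: The plane of $q$ and $q'$.** Let $z$ be a primitive integer vector parallel to $q\times q'$, and let $Z$ be the power of two with $Z\le|z|<2Z$. Note that $z\cdot v\ne0$. By (6),

$$Z\le|q\times u|=O(r^3). \tag{8}$$

Call $\nu\perp v$ a *chain normal* at $x$ if $\nu\cdot q\ge0\ge\nu\cdot q'$. Such a vector is maximized over the chain at $\bar x$. For a unit chain normal,

$$|z\times\nu|\le|(q\times q')\times\nu|\le\alpha\,(|q'||\bar q|+|q||\bar q'|)=O(1),$$

because $|q'||\bar q|\le(\lambda|q|+1)|\bar q|=O(r^8)$. Choose the sign of $z$ suitably and put $e=z/|z|$. Then $e$ is within angle $O(1/Z)$ of every nonzero chain normal.

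Each of $n(x)$ and $n(x+v)$ can be written as $\nu+\tau e$ with $\nu\perp v$. Since $e$ is orthogonal to $q$ and $q'$, this $\nu$ is a nonzero chain normal. The two values of $\tau$ have opposite signs. Let $n^*$ be the normal with $\tau>0$, which then lies between $e$ and a chain normal.

Thus, for an absolute constant $C_0$, every unit chain normal $\nu$, and every $p\in X$,

$$|z\cdot v|\le C_0r,\qquad|\nu-e|\le\frac{C_0}Z,\qquad|n^*-e|\le\frac{C_0}Z,\qquad n^*\cdot(p-x)\le\frac{C_0r}Z. \tag{9}$$

The last inequality follows from (2) and $|n^*\cdot v|=O(r/Z)$.

Let $K$ be a large constant, and let $K'$ be a constant much larger than $K$. We discard the triples with $Z\le K'r^4/\ell$, and count them as follows. The lattice $\mathbb Z^3\cap z^\perp$ has determinant $|z|$, and its projection along $v$ has determinant $|z\cdot v|/|v|$. Each chain edge serves at most two triples, and distinct edges are nonparallel. By Lemma 2(a) and (9), given $\ell$, $v$ and $z$ there are $O(\ell^2r/|z\cdot v|)$ triples.

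Here $|z|=O(r^{1/2})$, and $\mathbb Z^3\cap z^\perp$ has a basis of vectors of length $O(|z|)$. So each value of $z\cdot v$ is taken by $O(r^2/Z)$ vectors $v$. Summing over $v$ and over the $O(Z^3)$ vectors $z$ gives

$$O(Z^2\ell^2r^3\log r)=O(r^{11}\log r)$$

triples for each pair $(\ell,Z)$. This is within our allowance.

**Step 6: Most triples lie near the edge of a wedge.** Define

$$m(z)=\#\{v\in\mathbb Z^3:\ 0<|v|\le r,\ |z\cdot v|\le4Kr\}.$$

Let $L$ and $m$ be the powers of two with $L\le|q|<2L$ and $m\le m(z)<2m$. There are $O(\log^4r)$ choices of $(\ell,L,Z,m)$. We fix one, and it remains to show that it has $O(r^{11})$ triples.

Put $a=mr$. Lemma 2(b) gives $a=O(Kr^4/Z+r^3)$. Since $Z>K'r^4/\ell$, taking $K'$ and $r$ large makes both $a/\ell$ and $1/Z$ smaller than any prescribed constant. The implied constants in the rest of this step do not depend on $K$ or $K'$.

In each $a$-window, choose two triples whose normals $n^*$ are as far apart as possible. Denote their normals by $n_1,n_2$, their locations by $y_1,y_2$, and their vectors $z$ by $z_1,z_2$. Discard every triple in the window with $|n^*-n_j|\le K/Z$ for $j=1$ or $j=2$.

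By (9), such a triple has $|z_j\cdot v|\le2(K+3C_0)r\le4Kr$. By (*), we discard at most $m(z_1)+m(z_2)<4a/r$ triples per window, and so $O(r^{11})$ in all.

Consider a surviving triple. Write $n_j$ as a positive multiple of $e+h_j$, with $h_j\perp e$. The angle between $n_j$ and $e$ is at most $1/25$, and

$$|h_j|\ge K/(2Z),\qquad|n_j-n^*|\le2|h_j|.$$

For $p\in X$ we have

$$n_j\cdot(p-x)=n_j\cdot(p-y_j)+(n_j-n^*)\cdot(y_j-x)+n^*\cdot(y_j-x).$$

Apply (9) to the first and last terms, and use $|y_j-x|\le a$ and $r\le a$. This gives

$$(e+h_j)\cdot(p-x)\le O(|h_j|a). \tag{10}$$

Taking $p=x-q$ and $p=x+q'$, we obtain $|h_j\cdot q|=O(|h_j|a)$ from (7). With $c=e\times q/|q|$, this says that

$$h_j/|h_j|=\pm c+O(a/L).$$

The signs for $j=1$ and $j=2$ are opposite. Otherwise the angle between $n_1-n^*$ and $n_2-n^*$ would be at most $1/25+O(1/K)+O(a/L)<\pi/3$. Then $|n_1-n_2|$ would be less than $\max_j|n_j-n^*|$, contrary to the choice of $n_1$ and $n_2$.

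Now let $d=p-x$, and apply (10) with the $j$ whose sign agrees with that of $c\cdot d$. We obtain

$$|c\cdot d|\le O\big(a(1+|d|/L)\big)+\frac{2Z}K\max(0,-e\cdot d). \tag{11}$$

**Step 7: Counting the survivors.** Take two survivors with the same $v$ and $z$, located at $x$ and $x^\circ$. Mark the quantities belonging to the second by $\circ$, and put $d=x^\circ-x$.

By (9), the unit chain normal at $x^\circ$ that is orthogonal to $q^\circ$ is a positive multiple of $e+\tau c^\circ$ with $|\tau|\le2C_0/Z$. Its inner product with $d$ is nonnegative, so

$$-e\cdot d\le(2C_0/Z)\,|c^\circ\cdot d|.$$

For $K\ge8C_0$, inequality (11) now gives

$$|c\cdot d|\le O\big(a(1+|d|/L)\big)+\tfrac12|c^\circ\cdot d|.$$

The same holds with the triples exchanged. Hence both $|c\cdot d|$ and $|c^\circ\cdot d|$ are $O(a(1+|d|/L))$.

By (3) and (9), the projection of $d$ onto $e^\perp$ has length at least $|d|/2$. If $|d|\ge L$, the lines of $q$ and $q^\circ$ are therefore within angle $O(a/L)$ of that projection, and so of each other.

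Now consider all survivors with a given $v$ and $z$. There are two cases.

- Two of them are at least $2L$ apart. Then every one of them is at least $L$ from one of these two, so the lines of all their vectors $q$ lie within an angle $O(a/L)$. Lemma 2(a), applied to $\mathbb Z^3\cap z^\perp$, bounds their number by $O(1+aL/Z)$.
- They have diameter less than $2L$. Since they are spaced at least $\ell$ apart along the chain, there are $O(L/\ell)$ of them.

By (5) and (8), $Z\le\ell\le L$. So in both cases the number is $O(aL/Z)=O(mr^5/Z)$. By (9), each $z$ occurs with at most $m(z)$ vectors $v$. The number of survivors is therefore

$$O\Big(\frac{r^5}Z\sum_{|z|<2Z}m(z)^2\Big). \tag{12}$$

The sum counts choices of $z$ and of nonzero vectors $v_1,v_2$ of length at most $r$ with $|z\cdot v_1|,|z\cdot v_2|\le4Kr$. Fix $v_1$ and $v_2$. The unit cubes centered at the admissible $z$ lie in the region

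$$|\zeta|\le3Z,\qquad|\zeta\cdot v_1|\le5Kr,\qquad|\zeta\cdot v_2|\le5Kr.$$

For nonparallel vectors this region has volume $O(Zr^2/|v_1\times v_2|)$. By Lemma 2(c), these pairs contribute $O(Zr^6)$.

For parallel vectors, assume $|v_2|\le|v_1|$ and write $v_1=iv_0$ with $v_0$ primitive and $i\ge1$. There are $2i$ choices of $v_2$, and the volume is $O(Z^2r/|v_1|)$. These pairs contribute

$$O\Big(Z^2r\sum_{i\ge1}\ \sum_{0<|v_0|\le r/i}\frac1{|v_0|}\Big)=O(Z^2r^3).$$

Thus (12) is $O(r^{11}+Zr^8)$, which is $O(r^{11})$ by (8). □

**Corollary 1.** *Every sorted sequence of $N$ examples from three classes has a sufficient set of $O(N^{11/12}\log^4N)$ cuts. Such a set can be found in $O(N\log N)$ time without evaluating any impurity measure.*

**Proof:** Use (1), Theorem 1, and the $O(N\log N)$ algorithm for three-dimensional convex hulls (Preparata & Hong, 1977). □

### 4.1. A consequence for more classes

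Theorem 1 can serve as the base of an induction on $k$. Let

$$E_k=1+k\cdot k!\Big(\frac{11}{18}+\sum_{j=4}^k\frac1{j!}\Big).$$

Then $E_3=12$, $E_4=191/3$, and $E_k<\frac23(k+1)!$ for all $k\ge3$.

**Corollary 2.** *For $k\ge3$, $V_k(N)\le W_k(N)=O(N^{1-1/E_k}\log^4N)$.*

**Proof:** Let $k\ge4$, $\gamma=1-1/E_{k-1}$ and $r=N^{1/E_k}$. At most $N/r$ steps of a tour are longer than $r$, so

$$|X|\le1+N/r+\sum_{0<|v|\le r}|X_v|.$$

Let $s(v)\in[1/r,1]$ be the length of a shortest nonzero vector in the projection of $\mathbb Z^k$ along $v$. A reduced basis maps this lattice onto $\mathbb Z^{k-1}$ by a linear map of norm $O(1/s(v))$. By Lemma 1 and induction, $|X_v|=O((N/s(v))^\gamma\log^4N)$.

Let $s\le1$. A primitive $v$ with $s(v)\le s$ lies in a primitive rank-two sublattice of determinant $D\le rs$. By Lemma 2(a), that sublattice has $O(r^2/D)$ primitive vectors of length at most $r$. Schmidt (1968) proved that $\mathbb Z^k$ has $O(H^k)$ primitive rank-two sublattices of determinant at most $H$. So there are $O(r^{k+1}s^{k-1})$ such $v$. Summing this bound with $r/i$ in place of $r$ shows that it also covers imprimitive $v$.

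Splitting the sum at $s(v)=r^{-1/(k-1)}$ gives $\sum_vs(v)^{-\gamma}=O(r^{k+\gamma/(k-1)})$. Finally, $E_k=E_{k-1}(k+1+\gamma/(k-1))$, so $N^\gamma r^{k+\gamma/(k-1)}=N/r$. □

## 5. Data sets that attain the bound

The construction uses the fact that vertex counts can multiply under Minkowski addition (see Fukuda & Weibel, 2007). For three classes, we add a small three-dimensional lattice polytope to a large lattice polygon. The argument is no longer for general $k$.

**Theorem 2.** *For $k\ge2$, there are sequences of $N$ examples in which $\Omega(N^{1-2/(k+1)!})$ different cuts are each the unique optimum of some impurity measure. The measures can be taken symmetric in the classes.*

**Proof:** We first construct points, then class labels, and then the measures.

*The points.* Put $d=k-1$ and write the points of $\mathbb Z^k$ as $(x,y)\in\mathbb Z^d\times\mathbb Z$. For $\xi\in[0,1]^d$, let $\varphi_\xi(x,y)=y-\xi\cdot x$ and $\xi^j=(\xi_1,\ldots,\xi_j,0,\ldots,0)$. For a large integer $r$, set

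$$r_d=r,\qquad R_j=r_j^{\,j+2},\qquad r_{j-1}=R_j.$$

Then $R_1=r^{(k+1)!/2}$. For $\tau\in[0,1]^d$ and $1\le j\le d$, define

$$Q_j=\{(x,y)\in\mathbb Z^k:\ x_i=0\text{ for }i>j,\ \ y\ge|x|^2/(2R_j)+\tau_j\}.$$

For almost every $\xi$, the function $\varphi_\xi$ is injective on $\mathbb Z^k$. It then has a unique minimizer $p_j(\xi)$ on $Q_j$, which depends on $\xi$ only through $\xi^j$.

Put $g=\varphi_\xi+R_j|\xi^j|^2/2-\tau_j$. The inequality defining $Q_j$ becomes

$$g(x,y)\ge|x-R_j\xi^j|^2/(2R_j). \tag{13}$$

Choose $\xi$ and $\tau$ independently and uniformly, and let $B=2d$. Consider the points $x=\lfloor R_j\xi^j\rfloor+b$ with $b\in\{1,\ldots,Br_j\}^j$, padded with zeros. For these points, the right side of (13) is at most $dB^2r_j^{-j}$.

Modulo one, $g(x,0)=U-\xi\cdot b$, where $U$ is uniform and independent of $\xi$. These values are thus uniform and pairwise independent. The expected number of them in $[dB^2r_j^{-j},(dB^2+1)r_j^{-j}]$ is $B^j$. By Chebyshev's inequality, at least one falls there with probability at least $1-1/B$.

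In that event some point of $Q_j$ has $g=O(r_j^{-j})$. So does the minimizer, and (13) yields

$$p_j(\xi)=\big(R_j\xi^j,\ R_j|\xi^j|^2/2\big)+O(r_j). \tag{14}$$

Call $\xi$ *good* if this event occurs for every $j$. The probability of this is at least $1/2$.

Let $M$ be a large constant and put $n_j=\lfloor R_j/(Mr_j)\rfloor$. Take a randomly shifted grid in $[0,1]^d$ with spacing $1/n_j$ in coordinate $j$. By averaging, we can fix the shift and $\tau$ so that at least half of the grid points are good and all have injective $\varphi_\xi$. The number of good points is $\Omega(\prod_jn_j)=\Omega(R_1/r)$.

List the good points lexicographically, and put $p(\xi)=\sum_jp_j(\xi)$. Suppose that consecutive good points $\xi,\xi'$ first differ in coordinate $j$, by $\Delta\ge Mr_j/R_j$. Their summands $p_i$ agree for $i<j$ and have length $O(r_j)$ for $i>j$. Let $T(x,y)=\sum_ix_i$. By (14), the step $s=p(\xi')-p(\xi)$ satisfies

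$$T(s)=R_j\Delta+O(r_j),\qquad|s|=O(R_j\Delta).$$

For large $M$, we get $0<|s|\le C\,T(s)$ with a constant $C\ge2$. Hence the points $p(\xi)$ are distinct, and by telescoping their steps have total length $O(R_1)$. Each $p(\xi)$ is a sum of minimizers, so it is the unique minimizer of $\varphi_\xi$ among the listed points.

*The labels.* In the hyperplane $T=1$, take a rational simplex that contains $\{s:|s|\le C\}$ and has no vertex with $y=0$. Stretch it in the $y$ direction by a large integer factor. It still contains that set, and every vertex now has $|y|>|x|_1$.

Its vertices form a basis $g_1,\ldots,g_k$ in which every step has nonnegative coordinates. The sign of $\varphi_\xi(g_i)$ is nonzero and independent of $\xi$. Call class $i$ *positive* or *negative* accordingly. Both signs occur, and we number the classes so that class 1 is negative.

Divide the $g_i$ by suitable positive integers so that all steps have integer coordinates and $\varphi_\xi(\sum_ig_i)>0$ for every $\xi$. We now read coordinates in this basis as class counts.

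Choose fixed positive integer vectors $a^-$ and $a^+$, each with strictly decreasing entries, such that $\varphi_\xi(a^-)<0<\varphi_\xi(a^+)$ for all $\xi$. For $a^-$ make the first entry very large. For $a^+$ make all entries large and nearly equal.

The *block* of a count vector lists examples with those counts, positive classes first. Our sequence has three parts:

1. $\lfloor c_1N\rfloor$ blocks of $a^-$, where $c_1>0$ is a small constant.
2. The blocks of the steps, in order.
3. As many blocks of $a^+$ as fit, followed by $O(1)$ examples of a positive class to reach length $N$.

Choose $r=\lfloor(c_2N)^{2/(k+1)!}\rfloor$, with $c_2$ small compared with $c_1$.

Fix a good $\xi$ and write $\varphi=\varphi_\xi$. Inside a block, $\varphi(P_t)$ first rises and then falls. At block ends, it decreases through the first part, follows the values $\varphi(p(\cdot))$ up to an additive constant through the second, and increases through the third. So it has a unique minimum, at the cut $t^*$ corresponding to $p(\xi)$.

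Let $\mu_0=\min(0,\varphi(P_N))$. The first and third parts are long compared with the second, so for all $t$,

$$\varphi(P_{t^*})\le\mu_0-\Omega(N),\qquad\varphi(P_N-P_t)\ge\mu_0-O(1). \tag{15}$$

For the same reason, $P_t$ and $P_N-P_t$ have decreasing entries unless $t$ is within $O(1)$ of an end.

*The measures.* Choose a linear function $\psi$ such that both $\psi$ and $\psi+\varphi$ have increasing coefficients. Let $G(x)$ be the minimum of $\psi(\pi x)$ and $(\psi+\varphi)(\pi x)$ over all permutations $\pi$ of the classes. This function is concave, homogeneous and symmetric.

On vectors with decreasing entries, the rearrangement inequality gives $G=\psi+\min(0,\varphi)$. Away from the ends, therefore,

$$F(t)=\psi(P_N)+\min\{\mu_0,\ \varphi(P_t),\ \varphi(P_N-P_t)\}.$$

Near the ends, $F(t)=\psi(P_N)+\mu_0+O(1)$. By (15), $t^*$ is the unique optimal cut for large $N$. There are $\Omega(R_1/r)=\Omega(N^{1-2/(k+1)!})$ such cuts. □

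**Corollary 3.** *Each of the following is $\Omega(N^{11/12})$ and $O(N^{11/12}\log^4N)$: the number $V_3(N)$, the number $W_3(N)$, and the largest number of vertices of the convex hull of a face-connected union of $N$ unit lattice cubes.*

**Proof:** The first two statements follow from (1) and Theorems 1 and 2. The corners of a connected union of $N$ cubes have a tour of length $O(N)$, obtained by walking around a spanning tree, so Theorem 1 applies to its hull vertices. Conversely, place a cube at each point $P_1,\ldots,P_N$ of Theorem 2. Each $P_{t^*}$ is a hull vertex of this path, and Minkowski addition of a cube does not reduce the number of vertices. □

## 6. Conclusion

With three classes, concavity alone guarantees a speedup of $N^{1/12}$ in the number of cut points evaluated, up to logarithmic factors, and it guarantees no more. This measures evaluations and not running time, since the hull must still be computed. The lower bound applies to rules that are valid for all impurity measures. It does not restrict rules that use the particular formula for entropy.

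Two questions remain open. We have not removed the factor $\log^4N$. For $k\ge4$ we have not determined the exponent: Corollary 2 and Theorem 2 place the exponent of the speedup between $3/(2(k+1)!)$ and $2/(k+1)!$. The latter value is correct for two and three classes, and we conjecture that it is correct for all $k$.
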